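# When Does Optimal Transport Preserve Labels? Sharp Multiclass Bounds and Exact Error Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much mass optimal transport (OT) sends to the wrong class when it aligns a target distribution with a labeled source. For two balanced classes, each concentrated up to mass $\epsilon$ on well-separated bounded sets, Zhang, Liu and Cloninger bound the classification error by $7\epsilon$. We find the optimal constant for any number $K$ of classes, under a weaker hypothesis and for general costs. It is $K+1-1/K$, hence $5/2$ in their setting. We then replace separation by a compatibility condition on class-wise Kantorovich potentials, and show that it controls the error from both above and below. For Gaussian mixtures with arbitrary covariances and quadratic cost, this gives the exact small-noise error exponent. For isotropic mixtures, with quadratic or Euclidean cost, it gives non-asymptotic upper and lower bounds that have the same exponent and do not depend on the dimension.

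## 1 Introduction

A classifier trained on one distribution often loses accuracy on another. Unsupervised domain adaptation tries to repair this without target labels. One standard method transports the target features onto the source features and reuses the source labels (Courty et al., 2017).

Matching the marginals need not match the classes. In the generalization bound of Redko et al. (2017), exact alignment removes the Wasserstein term but leaves the joint error $\lambda$ uncontrolled. Koç et al. (2025) identify a related obstruction, which they call entanglement. The paper that introduced the OT score gives a geometric condition under which alignment succeeds.

**Theorem 1 (Informal; Zhang et al., 2026, Section 3.1).** *Consider two equally likely classes and the Euclidean cost. Suppose each source and target class has mass at least $1-\epsilon$ on a bounded set. Suppose the four diameters and the two same-class distances add up to less than the two cross-class distances. Then a classifier that is correct on the source sets has error at most $7\epsilon$ on the transported target.*

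This result is binary and has no converse. Its hypothesis is also demanding in high dimension: for Gaussian classes of variance $\sigma^2$ in $\mathbb R^d$, it needs separation of order $\sigma\sqrt d$. This suggests the following question.

**Question: For any number of classes, which quantity determines how much mass optimal transport assigns to the wrong label?**

**Contributions:**

- We prove the sharp form of Theorem 1 for $K$ classes and general costs, with no boundedness assumption, and extend it to label shift (Theorem 2).
- We bound the label mismatch on both sides by the mass that must be discarded before the class-wise potentials can be glued together (Theorem 5). This applies to strongly log-concave classes with Lipschitz class maps, and to arbitrary targets when the source consists of prototypes.
- We show that the dependence on $K$ disappears when errors are weighted by the OT score (Proposition 6).
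- We determine the exact error exponent for Gaussian mixtures (Theorem 7). For isotropic classes and quadratic cost, separation of order $\sigma\sqrt{\log(K/\epsilon)}$ gives error $\epsilon$ in every dimension. The same holds for the Euclidean cost under a nondegeneracy condition.

Appendix A discusses earlier work and the origin of the tools we use.

**Notation.** The norm $\|\cdot\|$ is Euclidean, $\varphi^*$ is the convex conjugate of $\varphi$, and $t_+=\max(t,0)$. A *cycle* is a list of $m\ge2$ distinct classes $i_1,\dots,i_m$, with $i_{m+1}=i_1$. The letter $C$ denotes a universal constant whose value may change.

## 2 Optimal Transport and Domain Adaptation

### 2.1 Domain Adaptation

The target and source distributions on $\mathbb R^d$ are
$$\nu=\sum_{i=1}^Kp_i\nu_i,\qquad \mu=\sum_{i=1}^Kq_i\mu_i,$$
where $K\ge2$ and all weights are positive. The label shift is $\Delta=\frac12\sum_i|p_i-q_i|$.

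Let $(X,Z)$ follow an optimal plan from $\nu$ to $\mu$. Given $(X,Z)$, draw the target label $I$ from its conditional law given $X$. Independently, draw the source label $J$ from its conditional law given $Z$. The *label mismatch* is
$$\mathcal E=P(I\ne J).$$
All our results hold for every optimal plan.

Since $I$ and $J$ are conditionally independent given $X$, and also given $Z$, the mismatch is at least the Bayes error of either domain. For any classifier $h$, the errors $P(h(Z)\ne I)$ and $\mathcal E$ differ by at most the source error $P(h(Z)\ne J)$. Hence the joint error after alignment,
$$\lambda=\inf_h\{P(h(Z)\ne I)+P(h(Z)\ne J)\},$$
satisfies $\mathcal E\le\lambda\le3\mathcal E$.

A choice of *cores* is a choice of Borel sets $A_i$ for the target classes and $B_i$ for the source classes. Its *discarded mass* is
$$\eta_0=P(X\notin A_I)+P(Z\notin B_J).$$

### 2.2 Optimal Transport

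The cost $c$ is continuous, with $0\le c(x,z)\le c_1(x)+c_2(z)$ for some $c_1\in L^1(\nu)$ and $c_2\in L^1(\mu)$. We use two standard facts (Villani, 2009, Theorem 5.10).

First, the support of an optimal plan is $c$-cyclically monotone. That is, permuting the second coordinates of finitely many of its points cannot lower their total cost.

Second, there are Borel functions $\phi,\psi:\mathbb R^d\to[-\infty,\infty)$ with
$$\phi(x)+\psi(z)\le c(x,z)\ \text{ for all }x,z,\qquad \phi(X)+\psi(Z)=c(X,Z)\ \text{ a.s.}\tag{1}$$

## 3 Theoretical Analysis

The proofs for this section and the next are in Appendix B.

### 3.1 Sharp Bounds for Correct Classification

Call the cores *cyclically separated* if, for every cycle and all $x_t\in A_{i_t}$ and $z_t\in B_{i_t}$,
$$\sum_{t=1}^mc(x_t,z_t)<\sum_{t=1}^mc(x_t,z_{t+1}),\qquad z_{m+1}=z_1.\tag{2}$$
The hypothesis of Theorem 1 implies (2), because $\|x-z\|\le\operatorname{diam}A_i+\operatorname{dist}(A_i,B_i)+\operatorname{diam}B_i$ on $A_i\times B_i$. A classifier equal to $i$ on each $B_i$ has error at most $P(Z\notin B_I)$ after transport.

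**Theorem 2.** *Suppose the cores are cyclically separated.*

1. *Both $P(Z\notin B_I)$ and $\mathcal E$ are at most $K\eta_0+(K-1)\Delta$.*
2. *If $p_i=q_i=1/K$ and $\nu_i(A_i),\mu_i(B_i)\ge1-\epsilon$ for all $i$, then*
$$P(Z\notin B_I)\le\Big(K+1-\frac1K\Big)\epsilon,\qquad \mathcal E\le\Big(K+1-\frac2K\Big)\epsilon.$$
3. *For every $\epsilon\le1/(K+1)$ and every cost $|x-z|^\alpha$ with $\alpha\ge1$, there are absolutely continuous measures on $\mathbb R$ attaining both bounds in part 2. The first bound is attained by the error of a classifier that is correct on the source cores. For $K=2$, the example satisfies the hypothesis of Theorem 1.*

Thus the optimal constant in Theorem 1 is $5/2$, and its multiclass version must grow linearly in $K$.

**Remark (Pairwise separation is not enough).** Take three equally likely point-mass classes on the unit circle. Place source class $i$ at angle $120^\circ i$ and target class $i$ at angle $120^\circ i+70^\circ$. Each pair of classes satisfies the hypothesis of Theorem 1, since $4\sin35^\circ<2\sin25^\circ+2\sin85^\circ$. Yet target class $i$ is sent to its nearest source class, $i+1$ modulo $3$, so $\mathcal E=1$.

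### 3.2 A Two-Sided Criterion

Condition (2) tests all same-class pairs, including distant pairs that an optimal plan would never use. Class-wise potentials avoid this loss.

For each class, fix Borel functions $\phi_i,\psi_i:\mathbb R^d\to[-\infty,\infty)$, finite $\nu_i$-a.e. and $\mu_i$-a.e. respectively. Define the *slack*
$$G_{ij}(x,z)=c(x,z)-\phi_i(x)-\psi_j(z).$$

**Definition 3.** For $\gamma\in\mathbb R$, the *gluing defect* $\eta(\gamma)$ is the infimum of the discarded mass over all cores for which some $\kappa\in\mathbb R^K$ satisfies
$$G_{ij}(x,z)-\kappa_i+\kappa_j\ge\gamma\qquad(i\ne j,\ x\in A_i,\ z\in B_j).\tag{3}$$

For $\omega>0$, the potentials are *$\omega$-regular* if, for every $i$, we have $G_{ii}\ge0$ and
$$\int e^{f/\omega}\,d\nu_i\int e^{\tilde f/\omega}\,d\mu_i\le1\tag{4}$$
whenever Borel functions $f,\tilde f:\mathbb R^d\to[-\infty,\infty)$ satisfy $f(x)+\tilde f(z)\le G_{ii}(x,z)$ for all $x,z$.

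Condition (4) is a form of Maurey's property $(\tau)$ (Maurey, 1991). It concerns one class at a time and assumes no separation between classes. A measure is *$\sigma$-strongly log-concave* if it has a density $e^{-V}$ with $V(x)-\|x\|^2/(2\sigma^2)$ convex.

**Proposition 4.** *Class $i$ satisfies the regularity conditions in each of the following cases.*

1. *The cost is $\frac12\|x-z\|^2$, $\nu_i$ is $\sigma$-strongly log-concave, and $\mu_i=(\nabla\varphi_i)_\#\nu_i$ for a convex $\varphi_i:\mathbb R^d\to\mathbb R$ with $\beta$-Lipschitz gradient. Take $\phi_i=\frac12\|\cdot\|^2-\varphi_i$, $\psi_i=\frac12\|\cdot\|^2-\varphi_i^*$, and any $\omega\ge2\beta\sigma^2$.*
2. *The cost is $\|x-z\|$, $\nu_i$ is $\sigma$-strongly log-concave, and $\mu_i$ is its translate by $-t_i\ne0$. Take $\phi_i=-\psi_i=\langle t_i/\|t_i\|,\cdot\rangle$ and any $\omega\ge2\sigma^2/\|t_i\|$.*
3. *The cost and $\nu_i$ are arbitrary, and $\mu_i=\delta_{b_i}$. Take $\phi_i=c(\cdot,b_i)$, $\psi_i(b_i)=0$, $\psi_i=-\infty$ elsewhere, and any $\omega>0$.*

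**Theorem 5.** *If the potentials are $\omega$-regular, then for every $\gamma>0$,*
$$\frac{\eta(-\gamma)}{2+16\omega^2/\gamma^2}\ \le\ \mathcal E\ \le\ \Big(1+\frac{2\omega}{\gamma}\Big)\big(K\eta(\gamma)+(K-1)\Delta\big).$$

Without label shift, a small gluing defect at margin $\gamma$ is therefore sufficient for a small mismatch, and a small defect at margin $-\gamma$ is necessary. Neither bound involves the dimension or any diameter.

### 3.3 Semi-Discrete Setting

Suppose $\mu_i=\delta_{b_i}$ for distinct prototypes $b_i$. For weights $w\in\mathbb R^K$, put
$$g_w(x,i)=\min_{j\ne i}\big(c(x,b_j)-w_j\big)-\big(c(x,b_i)-w_i\big).$$
For optimal dual weights, this is the OT score of Zhang et al. (2026). Let
$$R^*=\inf_{v\in\mathbb R^K}P\big(g_v(X,I)\le0\big).$$
This is the best error achievable by tuning the weights with the true target labels, counting ties as errors.

**Proposition 6.** *For any target distribution, $\mathcal E\le KR^*+(K-1)\Delta$, and the factor $K$ is optimal. For the Euclidean cost, optimal dual weights $w$, and any pseudo-labeling $\hat y$,*
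$$E\big[g_w(X,\hat y(X))_+\,\mathbf 1\{\hat y(X)\ne I\}\big]\le2D(R^*+\Delta),\qquad D=\max_{i,j}\|b_i-b_j\|.$$

In particular, wrong pseudo-labels with score above $t>0$ have mass at most $2D(R^*+\Delta)/t$, whatever the number of classes.

## 4 Error Exponent Computation

We now evaluate the bounds of Theorem 5 for Gaussian classes. Let $p=q$, $p_{\min}=\min_ip_i$, and
$$\nu_i=\mathcal N(a_i,\sigma^2\Sigma_i),\qquad\mu_i=\mathcal N(b_i,\sigma^2\Lambda_i),\qquad t_i=a_i-b_i,$$
with $\Sigma_i,\Lambda_i$ positive definite. The mixtures are *isotropic* if all these matrices are the identity. We treat two models.

**Model Q.** The cost is $\frac12\|x-z\|^2$. Let $M_i$ be the positive definite solution of $M_i\Sigma_iM_i=\Lambda_i$, and set
$$\varphi_i(x)=\langle b_i,x\rangle+\tfrac12\langle x-a_i,M_i(x-a_i)\rangle.$$
Then $G_{ij}(x,z)=\varphi_i(x)+\varphi_j^*(z)-\langle x,z\rangle$. Put $\Theta=1$.

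**Model E.** The cost is $\|x-z\|$ and the mixtures are isotropic. The shifts $t_i$ are nonzero and have distinct directions $s_i=t_i/\|t_i\|$. Then $G_{ij}(x,z)=\|x-z\|-\langle s_i,x\rangle+\langle s_j,z\rangle$. Put
$$\theta=\min_{i\ne j}\|s_i-s_j\|,\qquad\Theta=\max\Big\{1,\frac{\sigma}{\theta\min_i\|t_i\|}\Big\}.$$

In both models, define
$$A_i(r)=\{a_i+\Sigma_i^{1/2}u:\|u\|\le r\},\qquad B_i(r)=\{b_i+\Lambda_i^{1/2}u:\|u\|\le r\},$$
$$e_{ij}(r)=\min_{A_i(r)\times B_j(r)}G_{ij},\qquad\Gamma(r)=\min_{\text{cycles}}\frac1m\sum_{t=1}^me_{i_ti_{t+1}}(r).$$
The *critical radius* is
$$r_*=\inf\{r\ge0:\Gamma(r)\le0\}.$$
It is finite and does not depend on $\sigma$. For isotropic mixtures, each $e_{ij}(r)$ is the value of a convex program and $\Gamma(r)$ is a minimum cycle mean (Karp, 1978). So $r_*$ can be computed by bisection.

**Theorem 7.**

1. *In Model Q, with arbitrary fixed weights, means and matrices $\Sigma_i,\Lambda_i$,*
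$$\lim_{\sigma\to0}\sigma^2\log\mathcal E=-\frac{r_*^2}{2}.$$
2. *In isotropic Model Q and in Model E, put $\rho=r_*/\sigma$. For all $d$, $K$ and $\sigma$,*
$$\frac{p_{\min}}{C\,\Theta^2(1+\rho)^6}\,e^{-\rho^2/2}\ \le\ \mathcal E\ \le\ CK^2\Theta(1+\rho)^2e^{-\rho^2/2}.$$

*The upper bound in part 2 holds, with the same $r_*$, whenever each $\nu_i$ is $\sigma$-strongly log-concave with mean $a_i$ and $\mu_i$ is its translate with mean $b_i$.*

**Corollary 8.** *In the setting of part 2, let $L=\min_{i\ne j}\|a_i-b_j\|$ and $l=\max_i\|a_i-b_i\|$. Then $r_*\ge(L-l)/4$. Hence, for $\epsilon\in(0,1)$,*
$$L-l\ge C\sigma\sqrt{\log(K\Theta/\epsilon)}\quad\Longrightarrow\quad\mathcal E\le\epsilon.$$

To compare with Theorem 1, note that a set of isotropic Gaussian mass above $1/2$ has diameter at least $\sigma\sqrt d/C$. Two such sets also intersect once their Gaussian means are translated to coincide. For $\epsilon<1/2$, Theorem 1 therefore requires $\|a_1-b_2\|+\|a_2-b_1\|\ge\sigma\sqrt d/C$.

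**Example 9 (The cost changes the exponent).** Take two isotropic classes with target means $\pm a$ and source means $\pm b$, where $a,b$ are unit vectors at angle $\vartheta\in(0,\pi/2)$. The Bayes error is $e^{-(1+o(1))/(2\sigma^2)}$. For the quadratic cost, $r_*^2\to1$ as $\vartheta\to0$. For the Euclidean cost,
$$r_*^2=\frac{1-\sin\vartheta}{2}.$$
So under any fixed small rotation, Euclidean alignment loses more than half of the Bayes exponent.

## 5 Conclusion and Future Work

We found the optimal constant in the cluster-separation guarantee for OT alignment, a two-sided criterion that needs no diameters, and the exact error exponent for Gaussian mixtures.

These results concern population plans, and their hypotheses involve the true target classes. Estimating the gluing defect from unlabeled samples is a separate problem that we do not address. We have also not matched the prefactors in Theorem 7.

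## Appendix A: Related Works

**Label-preserving transport.** The closest work is Zhang et al. (2026). Besides Theorem 1, they characterize zero error in the binary semi-discrete case by shifting class-wise dual weights. Definition 3 develops that idea into a quantitative criterion for multiclass and continuous problems.

Cyclical monotonicity between classes appears in Rakotomamonjy et al. (2022) and Rahbar et al. (2023). The latter prove exact finite-sample recovery for a sum-of-norms regularized program. For isotropic Gaussians, their sufficient condition has a factor $K^{3/2}$ and depends on the largest distance between means. Theorem 7 concerns the unregularized population plan, so neither result contains the other. Shin et al. (2024) bound the sensitivity of OT label assignments using a Hoffman constant. Khodabandeh Yalabadi et al. (2026) study errors caused by mismatched class proportions.

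**Gaussian mixtures.** Chen et al. (2019) and Delon and Desolneux (2020) study couplings that are constrained to act component by component. The preprint arXiv:2612.19588 characterizes when such constructions are optimal and bounds their excess cost for separated components. Our object is the label mismatch of the unconstrained plan. We know of no earlier determination of its exponent.

**Tools.** Acyclic graphs of exchanged mass were used by Bansil and Kitagawa (2022). They prove stability of Laguerre cells with a constant linear in the number of sites, and give a chain example on the line. The first inequality of Proposition 6 is close to their result, and Theorem 2 applies the same mechanism to general measures. The Prékopa–Leindler argument in Proposition 4 is Maurey's. Dual slack is a standard tool in OT stability (see Gallouët et al., 2022), as are functional inequalities for log-concave measures (Delalande and Mérigot, 2023).

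## Appendix B: Proofs

Given cores, write
$$U=\mathbf 1\{X\notin A_I\},\qquad V=\mathbf 1\{Z\notin B_J\},\qquad F_{ij}=P(I=i,\,J=j,\,U=V=0)\quad(i\ne j).$$
For any $v\in\mathbb R^K$,
$$E[v_J-v_I]=\sum_iv_i(q_i-p_i)\le(\max v-\min v)\,\Delta.\tag{5}$$

### Proof of Theorem 2

**Upper bounds.** If $F_{ij}>0$, the support of the plan meets $A_i\times B_j$. A cycle of such edges would give points $(x_t,z_{t+1})$ in the support, with $x_t\in A_{i_t}$ and $z_{t+1}\in B_{i_{t+1}}$. By (2), this contradicts cyclical monotonicity. We may therefore number the classes so that $F_{ij}=0$ for $i>j$. Then $J\ge I$ almost surely on $\{U=V=0\}$.

We claim that, almost surely,
$$\mathbf 1\{I\ne J\}\le J-I+I\,\mathbf 1\{I>1\}U+(K+1-J)\mathbf 1\{J<K\}V,\tag{6}$$
$$\mathbf 1\{Z\notin B_I\}\le J-I+I\,\mathbf 1\{I>1\}U+(K+1-J)V.\tag{7}$$
Inequality (6) is clear if $J\ge I$. If $J<I$, then $I>1$, $J<K$, and at least one of $U,V$ equals $1$. The right side is then at least $J$ or at least $K+1-I$, and both are at least $1$.

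For (7), if $V=1$, the right side is at least $K+1-I\ge1$. If $V=0$, then $Z\notin B_I$ implies $I\ne J$, and (6) applies.

The coefficients of $U$ and $V$ are at most $K$. Taking expectations and using (5) gives part 1. Under the assumptions of part 2, $E[J-I]=0$, so (7) gives
$$P(Z\notin B_I)\le\frac\epsilon K\Big(\sum_{i=2}^Ki+\sum_{j=1}^K(K+1-j)\Big)=\Big(K+1-\frac1K\Big)\epsilon.$$
Using (6) instead removes the term $j=K$ and gives the bound on $\mathcal E$.

**Sharpness.** Let $A_i=[i+0.2,\,i+0.3]$ for $0\le i\le K$, and $B_i=[i,\,i+0.1]$ for $1\le i\le K+1$. For $1\le i\le K$, take
$$\nu_i=(1-\epsilon)\,\mathrm{Unif}(A_i)+\epsilon\,\mathrm{Unif}(A_0),\qquad\mu_i=(1-\epsilon)\,\mathrm{Unif}(B_i)+\epsilon\,\mathrm{Unif}(B_{K+1}).$$
Points of same-class cores are within $0.3$ of each other, and points of different-class cores are at least $0.7$ apart. So (2) holds. For $K=2$, the hypothesis of Theorem 1 reads $0.6<1.8$.

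An optimal plan cannot move mass across a point $t$ in both directions. Indeed, if $x<t<z$ and $z'<t<x'$, then
$$|x-z'|^\alpha+|x'-z|^\alpha<(t-x)^\alpha+(t-z')^\alpha+(x'-t)^\alpha+(z-t)^\alpha\le|x-z|^\alpha+|x'-z'|^\alpha.$$

The marginals force a net flow of $\epsilon$ to the right between $A_i$ and $B_{i+1}$. They force a net flow of $(1-\epsilon)/K-\epsilon\ge0$ to the left between $B_i$ and $A_i$. Thus each $A_i$, $0\le i\le K$, sends mass $\epsilon$ to $B_{i+1}$ and any remaining mass to $B_i$.

Labels on $A_0$ and $B_{K+1}$ are uniform, so $\mathcal E=(K-1)\epsilon+2(1-1/K)\epsilon$. The classifier equal to $i$ on $B_i$ for $i\le K$, and to $1$ on $B_{K+1}$, has error $K\epsilon+(1-1/K)\epsilon$. ∎

### Proof of Proposition 4

In case 1, $G_{ii}\ge0$ by the Fenchel–Young inequality. With $T=\nabla\varphi_i$,
$$G_{ii}(x,Tx')=\varphi_i(x)-\varphi_i(x')-\langle\nabla\varphi_i(x'),x-x'\rangle\le\tfrac\beta2\|x-x'\|^2.$$

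In case 2, $G_{ii}\ge0$ by Cauchy–Schwarz. Put $Tx'=x'-t_i$ and $u=x-x'$. The inequality $2\|t_i\|\,\|t_i+u\|\le\|t_i\|^2+\|t_i+u\|^2$ gives
$$G_{ii}(x,Tx')=\|t_i+u\|-\frac{\langle t_i,t_i+u\rangle}{\|t_i\|}\le\frac{\|u\|^2}{2\|t_i\|}.$$

In both cases, functions as in (4) satisfy $f(x)+\tilde f(Tx')\le\omega\|x-x'\|^2/(4\sigma^2)$. Let $n$ be the density of $\nu_i$. Strong log-concavity gives
$$\sqrt{e^{f(x)/\omega}n(x)\;e^{\tilde f(Tx')/\omega}n(x')}\le e^{\|x-x'\|^2/(8\sigma^2)}\sqrt{n(x)n(x')}\le n\Big(\frac{x+x'}2\Big).$$
The Prékopa–Leindler inequality states that nonnegative measurable functions with $\sqrt{H_0(x)H_1(x')}\le H(\frac{x+x'}2)$ satisfy $\int H_0\int H_1\le(\int H)^2$. Since $T_\#\nu_i=\mu_i$, this proves (4).

In case 3, $G_{ii}(x,b_i)=0$ and $G_{ii}=+\infty$ elsewhere. So $f(x)+\tilde f(b_i)\le0$ for all $x$, and (4) follows. ∎

### Proof of Theorem 5

**Step 1: an inequality for the global potentials.** Take $\phi,\psi$ from (1). Define $\phi-\phi_i$ to be $-\infty$ where $\phi_i=-\infty$, and similarly for $\psi-\psi_i$. This pair is admissible in (4). Both integrals are positive, so both are finite. Set
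$$k_i=\omega\log\int e^{(\phi-\phi_i)/\omega}d\nu_i,\qquad f_i=\phi-\phi_i-k_i,\qquad\tilde f_i=\psi-\psi_i+k_i.$$
Then $\int e^{f_i/\omega}d\nu_i=1$ and $\int e^{\tilde f_i/\omega}d\mu_i\le1$. By (1),
$$f_i(x)+\tilde f_j(z)\le G_{ij}(x,z)-k_i+k_j\tag{8}$$
everywhere. At $(X,I,Z,J)$, all terms are finite and equality holds almost surely.

The random variable
$$S=e^{f_I(X)/\omega}+e^{\tilde f_J(Z)/\omega}-2$$
satisfies $S\ge-2$ and $ES\le0$. Hence every random variable $W\in[0,1]$ satisfies
$$E[WS]\le-E[(1-W)S]\le2E[1-W].\tag{9}$$
We obtain the two bounds from two choices of $W$.

**Step 2: the lower bound.** Take $W=\mathbf 1\{I=J\}$. On $\{I=J\}$ we have $f_I(X)+\tilde f_J(Z)=G_{II}(X,Z)\ge0$. Therefore, on this event,
$$S\ge2\cosh\big(f_I(X)/\omega\big)-2\ge f_I(X)^2/\omega^2,$$
and likewise $S\ge\tilde f_J(Z)^2/\omega^2$.

Choose the cores $A_i=\{f_i\ge-\gamma/2\}$ and $B_i=\{\tilde f_i\ge-\gamma/2\}$. By (8), they satisfy (3) with margin $-\gamma$ and $\kappa=k$. Markov's inequality and (9) give
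$$P(X\notin A_I)\le\mathcal E+\frac{4\omega^2}{\gamma^2}E[WS]\le\Big(1+\frac{8\omega^2}{\gamma^2}\Big)\mathcal E.$$
The same bound holds for $P(Z\notin B_J)$. Adding the two proves the lower bound.

**Step 3: the upper bound.** Fix cores and $\kappa$ satisfying (3), with discarded mass $\eta_0$. View $F$ as a weighted directed graph. As long as it has a cycle of positive edges, subtract the smallest weight on that cycle from all its edges. Each subtraction removes an edge, so the process ends.

We obtain $F=N+R$ with $N,R\ge0$. Here $N$ has equal inflow and outflow at each vertex, and $R$ is acyclic. Number the classes so that $R_{ij}=0$ for $i>j$. By (5),
$$\sum_{i\ne j}R_{ij}\le\sum_{i\ne j}(j-i)R_{ij}=\sum_{i\ne j}(j-i)F_{ij}\le E[J-I]+(K-1)\eta_0\le(K-1)(\Delta+\eta_0).$$

Set $W=1$ on $\{I=J\}$, set $W=N_{IJ}/F_{IJ}$ on $\{I\ne J,\ U=V=0\}$, and set $W=0$ otherwise. Then
$$E[1-W]\le\eta_0+\sum_{i\ne j}R_{ij}\le K\eta_0+(K-1)\Delta.\tag{10}$$

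Put $v=\kappa-k$. Using $e^t-1\ge t$, equality in (8), condition (3), and $G_{ii}\ge0$, we get
$$\omega WS\ge W\big(G_{IJ}(X,Z)-k_I+k_J\big)\ge\gamma W\mathbf 1\{I\ne J\}+W(v_I-v_J).$$
The last term has expectation $\sum_{i\ne j}N_{ij}(v_i-v_j)=0$. So (9) gives $\gamma E[W\mathbf 1\{I\ne J\}]\le2\omega E[1-W]$. Consequently
$$\mathcal E=E[1-W]+E[W\mathbf 1\{I\ne J\}]\le(1+2\omega/\gamma)\,E[1-W].$$
Apply (10) and take the infimum over cores. ∎

### Proof of Proposition 6

For any $v$, the cores $A_i=\{g_v(\cdot,i)>0\}$ and $B_i=\{b_i\}$ satisfy (2), since the weights cancel around a cycle. Theorem 2 gives the first bound.

For sharpness, use equal class weights, $b_i=i$, and the intervals $A_i$ from the example for Theorem 2. Take $\nu_i=\mathrm{Unif}(A_i)$ for $i<K$, and keep $\nu_K$ as in that example. The choice $v=0$ shows that $R^*\le\epsilon/K$. By the same flow argument, each of $A_0,\dots,A_{K-1}$ sends mass $\epsilon/K$ to a wrong prototype. Hence $\mathcal E=\epsilon$.

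Now take the Euclidean cost and write
$$H_v=(\|X-b_I\|-v_I)-(\|X-b_J\|-v_J).$$
For optimal $w$, the label $J$ almost surely minimizes $\|X-b_j\|-w_j$. This gives
$$g_w(X,\hat y(X))_+\,\mathbf 1\{\hat y(X)\ne I\}\le H_w.$$
Since $J$ takes every value with positive probability, it also gives $\max w-\min w\le D$.

Given $v$, put $v'_j=\max\{v_j,\max v-D\}$. By the triangle inequality, this change does not alter $\min_j(\|x-b_j\|-v_j)$, and every minimizing index remains a minimizer. So $H_{v'}\le0$ when $g_v(X,I)>0$, and $H_{v'}\le2D$ always. Finally, $H_w=H_{v'}+(w-v')_J-(w-v')_I$, so (5) gives
$$EH_w\le2D\,P\big(g_v(X,I)\le0\big)+2D\Delta.$$
Take the infimum over $v$. ∎

### Proof of Theorem 7

**Preliminaries.** The function $\Gamma$ is continuous and nonincreasing. The edge weights $e_{ij}(r)-\Gamma(r)$ have no negative cycle. Let $\kappa_i$ be the least weight of a walk starting at $i$, allowing the empty walk. Then
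$$e_{ij}(r)-\kappa_i+\kappa_j\ge\Gamma(r)\qquad(i\ne j).\tag{11}$$

Let $r_B$ be the first radius at which two of the sets $A_i(r)$ meet. Let $T_i=\nabla\varphi_i$ in Model Q, and $T_ix=x-t_i$ in Model E. Then $T_i$ maps $A_i(r)$ onto $B_i(r)$, and $G_{ij}(x,T_jx)=\phi_j(x)-\phi_i(x)$.

Evaluating at a point of $A_i(r_B)\cap A_j(r_B)$ gives $e_{ij}(r_B)+e_{ji}(r_B)\le0$. Hence $r_*\le r_B<\infty$ and $\Gamma(r_*)\le0$. In Model Q we also have
$$\nabla_zG_{ij}(x,z)=T_j^{-1}z-x.\tag{12}$$
Finally, $\mathcal E$ is at least the target Bayes error. With $n_i$ the density of $\nu_i$, this gives
$$\mathcal E\ge p_{\min}\int\min(n_i,n_j)\qquad(i\ne j).\tag{13}$$

**Part 1.** The slacks do not depend on $\sigma$, and Proposition 4 gives $\omega=O(\sigma^2)$.

For $0<r<r_*$, inequality (11) shows that the cores $A_i(r),B_i(r)$ have margin $\Gamma(r)>0$. Their discarded mass is $2P(\chi_d^2>r^2/\sigma^2)$. Theorem 5 gives $\limsup\sigma^2\log\mathcal E\le-r^2/2$, and we let $r\uparrow r_*$. If $r_*=0$, the upper bound is trivial.

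For the lower bound, first suppose $r_*=r_B$. For each $r>r_B$, two of the sets $A_i(r)$ share an open ball. Then (13) gives $\liminf\sigma^2\log\mathcal E\ge-r^2/2$.

Now suppose $r_*<r_B$, and take any $r>r_*$. At a minimizer defining $e_{ij}(r_*)$, the gradient (12) is nonzero, since $A_i(r_*)$ and $A_j(r_*)$ are disjoint. That minimizer is interior to $A_i(r)\times B_j(r)$, so $e_{ij}(r)<e_{ij}(r_*)$. Thus $\gamma:=-\Gamma(r)/3$ is positive.

For each $i\ne j$, choose open balls $O_{ij}$ and $O'_{ij}$, centered at the two coordinates of a minimizer defining $e_{ij}(r)$. Make them small enough that $G_{ij}\le e_{ij}(r)+\gamma$ on their product.

Suppose cores of margin $-\gamma$ had $A_i$ meeting $O_{ij}$ and $B_j$ meeting $O'_{ij}$ for all $i\ne j$. Averaging (3) around a minimizing cycle would give $-\gamma\le\Gamma(r)+\gamma=-2\gamma$, which is false. So any such cores discard one of these balls entirely.

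Each ball has mass at least $\exp(-(r^2+o(1))/(2\sigma^2))$ under its class. This bounds $\eta(-\gamma)$ from below, and Theorem 5 gives $\liminf\sigma^2\log\mathcal E\ge-r^2/2$. In both cases, let $r\downarrow r_*$.

**Part 2.** Rescale so that $\sigma=1$, which preserves $\mathcal E$, $\rho$ and $\Theta$. In Model Q, write $s_i=t_i$. Adding a constant to $\phi_i$ and subtracting it from $\psi_i$ changes neither $\eta$ nor $\Gamma$. So in both models we may assume
$$G_{ij}(a_i+u,b_j+v)=c(a_i+u,b_j+v)-c(a_i,b_i)-\langle s_i,u\rangle+\langle s_j,v\rangle.\tag{14}$$
This function is convex, and it satisfies
$$G_{ij}(x+\xi,z+\xi)=G_{ij}(x,z)+\langle s_j-s_i,\xi\rangle.\tag{15}$$

Fix $r>0$ and $i\ne j$. Let $(u^*,v^*)$ minimize (14) over $\|u\|,\|v\|\le r$. By the optimality condition for convex programs, there is a subgradient $(\zeta,\zeta')$ at this point with $\langle\zeta,u^*\rangle=-r\|\zeta\|$ and $\langle\zeta',v^*\rangle=-r\|\zeta'\|$. Therefore, for all $u,v$,
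$$G_{ij}(a_i+u,b_j+v)\ge e_{ij}(r)+\big(\langle\zeta,u\rangle+r\|\zeta\|\big)+\big(\langle\zeta',v\rangle+r\|\zeta'\|\big).\tag{16}$$

*Step 1: an upper bound on the defect.* Define the cores by requiring both brackets in (16) to be nonnegative, for every pair $i\ne j$. Each core is an intersection of at most $K-1$ half-spaces.

A $1$-strongly log-concave measure gives mass at most $e^{-r^2/2}$ to a half-space at distance $r$ from its mean (Ledoux, 2001, Chapter 2). With (11), we obtain
$$\eta(\Gamma(r))\le2(K-1)e^{-r^2/2}.\tag{17}$$

*Step 2: a lower bound on the defect.* We claim that, for Gaussian classes,
$$\eta(\gamma)\ge\frac{p_{\min}\,e^{-r^2/2}}{16e\,(1+r)^2}\qquad\text{for every real }\gamma>\Gamma(r).\tag{18}$$
Suppose some cores of margin $\gamma$ have discarded mass $\eta_0$ below this bound. Fix $i\ne j$, and put $x^*=a_i+u^*$ and $z^*=b_j+v^*$. Let $\xi$ be a standard Gaussian vector, and let
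$$Q=\{y:|\langle y,u^*\rangle|\le1,\ |\langle y,v^*\rangle|\le1\}.$$
The vectors $u^*,v^*$ span at most two dimensions, so
$$P(\xi\in Q)\ge P\big(\chi_2^2\le(1+r)^{-2}\big)\ge\frac1{4(1+r)^2}.$$
A Gaussian change of measure gives
$$\frac{\eta_0}{p_{\min}}\ge\nu_i(A_i^c)=E\big[\mathbf 1\{x^*+\xi\notin A_i\}\,e^{-\langle u^*,\xi\rangle-\|u^*\|^2/2}\big]\ge e^{-1-r^2/2}\,P(\xi\in Q,\ x^*+\xi\notin A_i).$$
Since $Q$ is symmetric, the same estimate holds for the events $x^*-\xi\notin A_i$ and $z^*\pm\xi\notin B_j$. Within $Q$, these four events have total probability at most $4e^{1+r^2/2}\eta_0/p_{\min}<P(\xi\in Q)$.

So for some $\xi$, both $(x^*+\xi,z^*+\xi)$ and $(x^*-\xi,z^*-\xi)$ lie in $A_i\times B_j$. Averaging (3) at these two points and using (15) gives $e_{ij}(r)-\kappa_i+\kappa_j\ge\gamma$. This holds for all $i\ne j$, so $\Gamma(r)\ge\gamma$. The contradiction proves (18).

*Step 3: the slope of $\Gamma$.* For $0\le r'<r$, inequality (16) gives
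$$e_{ij}(r')\ge e_{ij}(r)+(r-r')\big(\|\zeta\|+\|\zeta'\|\big).$$
In Model Q, (12) gives $\|\zeta'\|\ge\|a_i-a_j\|-2r\ge2(r_B-r)$. In Model E, (15) gives $\zeta+\zeta'=s_j-s_i$. Hence
$$\Gamma(r')-\Gamma(r)\ge\begin{cases}2(r-r')(r_B-r)&\text{in Model Q},\\ (r-r')\,\theta&\text{in Model E}.\end{cases}\tag{19}$$

*Step 4: conclusion.* Put $\delta=1/(1+\rho)$. In Model Q, take $\gamma_0=2\delta^2$ and $\omega=2$. In Model E, take $\gamma_0=\theta\delta$ and $\omega=2/\min_i\|t_i\|$. By Proposition 4, the potentials are $\omega$-regular. In both models,
$$\omega/\gamma_0\le2\Theta(1+\rho)^2.$$

The upper bound is trivial for $\rho<2$. For $\rho\ge2$, apply (19) with $r=\rho-\delta$ and $r'=\rho-2\delta$. Since $\Gamma(r)>0$ and $r_B\ge\rho$, we get $\Gamma(\rho-2\delta)\ge\gamma_0$. Theorem 5 and (17) yield
$$\mathcal E\le2K^2\Big(1+\frac{2\omega}{\gamma_0}\Big)e^{-(\rho-2\delta)^2/2}\le CK^2\Theta(1+\rho)^2e^{-\rho^2/2}.$$
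This argument uses the class distributions only through Proposition 4 and (17). It therefore also proves the strongly log-concave extension.

For the lower bound, first suppose $r_B\le\rho+2\delta$. By (13),
$$\mathcal E\ge2p_{\min}P\big(\mathcal N(0,1)>\rho+2\delta\big)\ge\frac{2p_{\min}\delta}{\sqrt{2\pi}}\,e^{-(\rho+3\delta)^2/2}\ge\frac{p_{\min}\,e^{-\rho^2/2}}{C(1+\rho)},$$
which is enough.

Otherwise, apply (19) with $r'=\rho$ and $r=\rho+\delta$ to get $\Gamma(\rho+\delta)\le-\gamma_0$. Then Theorem 5 and (18) give
$$\mathcal E\ge\frac{\eta(-\gamma_0/2)}{2+64\omega^2/\gamma_0^2}\ge\frac{p_{\min}\,e^{-\rho^2/2}}{C\,\Theta^2(1+\rho)^6}.\qquad∎$$

### Proof of Corollary 8

Let $0\le4r<L-l$. By (14), $e_{ij}(r)\ge L-l-4r>0$ in Model E. In Model Q,
$$e_{ij}(r)\ge\tfrac12(L-2r)^2-\tfrac12l^2-2rl\ge\tfrac12(L-2r)^2-\tfrac12(l+2r)^2>0.$$
Thus $r_*\ge(L-l)/4$. The last claim follows from Theorem 7 and $(1+\rho)^2e^{-\rho^2/2}\le Ce^{-\rho^2/4}$. ∎

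### Verification of Example 9

By symmetry, $\Gamma=e_{12}=e_{21}$ in the normalization (14).

In Model Q, for each fixed $r<1$, we have $\Gamma(r)\to2(1-r)^2>0$ as $\vartheta\to0$. Since $r_*\le r_B=1$, it follows that $r_*\to1$.

In Model E, the unit vectors $n=(a+b)/\|a+b\|$ and $s=(a-b)/\|a-b\|$ are orthogonal. For $\|u\|,\|v\|\le r$, expression (14) satisfies
$$\begin{aligned}\|a+b+u-v\|-\|a-b\|-\langle s,u+v\rangle&\ge\|a+b\|-\|a-b\|+\langle n-s,u\rangle-\langle n+s,v\rangle\\&\ge\|a+b\|-\|a-b\|-2\sqrt2\,r.\end{aligned}$$
If $\sqrt2\,r\le\|a+b\|$, equality holds at $u=r(s-n)/\sqrt2$ and $v=r(s+n)/\sqrt2$. Hence
$$r_*=\frac{\cos(\vartheta/2)-\sin(\vartheta/2)}{\sqrt2},$$
whose square is $(1-\sin\vartheta)/2$. ∎
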